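\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pmax}{P_{\mathrm{max}}}
\newcommand{\pavg}{P_{\mathrm{avg}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Identification Capacity of the Discrete-Time Poisson Channel via Fano's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Labidi, Deppe and Boche showed that, under peak and average power constraints, the randomized identification capacity of the discrete-time Poisson channel equals its transmission capacity. We give a short proof, valid for every nonnegative dark current. The converse uses the pigeonhole principle and the binary Fano inequality: the decoding sets of a large identification code can be used to guess, bit by bit, the index of a word in a random codebook. It needs no channel resolvability, no concentration inequality and no property of the optimal input distribution. A separate short argument gives the strong converse for fixed error probabilities whose sum is less than one.
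\end{abstract}

\section{Introduction}

A receiver in molecular communication often has a single question to answer, for instance whether a given biomarker has been reported. When it observes molecule counts, the usual model is the discrete-time Poisson channel (DTPC), with power constraints describing how fast the sender can release molecules. Yes-or-no questions of this kind are the subject of the identification theory of Ahlswede and Dueck \cite{AD}. In randomized identification (RI), the number of messages can be doubly exponential in the blocklength.

Labidi, Deppe and Boche \cite{LDB} proved that the RI capacity of the DTPC under peak and average power constraints is its transmission capacity; see \cite{LGZDB} for an extension to secure identification. The difficult half is the converse. They combine the finite support of the optimal input, the Kuhn--Tucker conditions and a variance estimate for the information density to obtain the strong converse for transmission. They then pass to identification by \cite[Corollary 6.6.1]{Han}, which rests on channel resolvability.

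Resolvability converses go back to Han and Verd\'u \cite{HV92,HV93}. One approximates the output distribution of each message using a short list of inputs, and then counts the lists. Ahlswede \cite{Ahl} obtained the approximation from a hypergraph covering lemma, and Hayashi \cite{Hay} and Oohama \cite{Ooh} from soft covering; see the survey \cite{Survey}. The simplest earlier argument known to us, and the closest to ours, is Watanabe's \cite{Wat}, for finite alphabets. It truncates the channel against an auxiliary output distribution, applies soft covering, and arrives at a bound by a quantile of a log-likelihood ratio. Ibrahim et al.\ \cite{Ibr} sharpen this bound and estimate the quantile by an expectation. Singh \cite{Singh} treats quantum channels by covering estimates based on Gaussian mean width.

In this work, we keep the counting of lists and dispense with the approximation. Consider an RI code with $N\ge2$ messages, encoders $Q_i$ and errors at most $\lambda\le\frac12$, for a channel $V$ with a finite input set $\A$, $|\A|\ge2$, and a countable output set. We prove directly that
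\begin{equation}
 \bigl(1-h(\lambda)\bigr)\bigl(\log\log N-\log\log|\A|\bigr)\le\max_i I(Q_i,V). \label{eq:fano}
\end{equation}
After the inputs of the DTPC are rounded, its converse follows from \eqref{eq:fano} just as the weak converse for transmission follows from Fano's inequality. To our knowledge, this argument is new. The direct part is the classical construction of \cite{ADfb}, included for completeness. Apart from elementary facts about entropy, the only result we quote is the direct part of Shannon's coding theorem, and the converse does not use it.

\textit{Outline:} Section~\ref{sec:model} gives the models and statements, Section~\ref{sec:proof} the complete proof of the capacity formula, and Section~\ref{sec:concl} some closing remarks. The Appendix adds the strong converse.

\textit{Notation:} Logarithms are binary and $h$ is the binary entropy function. We write $I(P,V)$ for the mutual information across a channel $V$ with input distribution $P$. Further, $[L]=\{1,\dots,L\}$ and $z^+=\max\{z,0\}$.

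\section{System Models and Main Results}\label{sec:model}

The DTPC with dark current $\lambda_0\ge0$ has inputs $x\ge0$, outputs $y\in\mathcal Y=\{0,1,2,\dots\}$ and law
\[
 W(y|x)=e^{-(x+\lambda_0)}\frac{(x+\lambda_0)^y}{y!},\qquad
 W^n(y^n|x^n)=\prod_{t=1}^nW(y_t|x_t),
\]
where $0^0=1$. Fix $\pmax,\pavg\in(0,\infty)$. A word $x^n$ is \emph{admissible} if $0\le x_t\le\pmax$ for all $t$ and $\frac1n\sum_tx_t\le\pavg$. A distribution on $[0,\pmax]$ is \emph{admissible} if its mean is at most $\pavg$. The transmission capacity is
\begin{equation}
 C=C(W,\pmax,\pavg)=\sup_{P\text{ admissible}}I(P,W). \label{eq:C}
\end{equation}
It is finite, because the output is a nonnegative integer of bounded mean. Shannon's coding theorem with input constraints \cite[Section 7.3]{Gal} states the following. For $R<C$, $\varepsilon>0$ and all large $n$, there are at least $2^{nR}$ admissible words with pairwise disjoint decoding sets, each word being decoded correctly with probability at least $1-\varepsilon$.

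\begin{definition}
An $(n,N,\lambda_1,\lambda_2)$ RI code consists of distributions $Q_i$ on the admissible words of length $n$ and sets $\D_i\subset\mathcal Y^n$, $i\in[N]$, such that the output distributions $p_i=\int W^n(\cdot|x^n)\,Q_i(dx^n)$ satisfy
\begin{equation}
 p_i(\D_i)\ge1-\lambda_1,\qquad p_i(\D_j)\le\lambda_2\quad\text{for all } i \text{ and all } j\ne i. \label{eq:code}
\end{equation}
\end{definition}

\begin{definition}\label{def:cap}
A rate $R>0$ is achievable if, for every $\lambda\in(0,\frac12)$ and all large $n$, there is an $(n,N,\lambda,\lambda)$ RI code with $N\ge2^{2^{nR}}$. The RI capacity $C_{ID}(W,\pmax,\pavg)$ is the supremum of these rates, or zero if there are none.
\end{definition}

The following is the main theorem of \cite{LDB}.

\begin{theorem}\label{thm:main}
For all $\lambda_0\ge0$ and $\pmax,\pavg\in(0,\infty)$,
\[
 C_{ID}(W,\pmax,\pavg)=C(W,\pmax,\pavg).
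\]
\end{theorem}

The variance estimate in \cite{LDB} divides by the dark current, whereas the proof below treats $\lambda_0=0$ like any other value. The resolvability route also gives a converse for errors that are fixed rather than arbitrarily small. Theorem~\ref{thm:main} does not require this, but we recover it in the Appendix.

\begin{proposition}\label{prop:strong}
In the setting of Theorem~\ref{thm:main}, let $\lambda_1+\lambda_2<1$ and $R>C$. For all large $n$, every $(n,N,\lambda_1,\lambda_2)$ RI code has $N<2^{2^{nR}}$.
\end{proposition}

Next, consider a DTPC $W_S$ with random state, as in \cite{LDB}. The states are i.i.d.\ with law $P_S$ on a finite set, independent of the input and hidden from both terminals. We assume that in state $s$ the output is Poisson with mean $m_s(x)$, where $m_s\ge0$ is continuous on $[0,\pmax]$. Codes and capacity are defined as above for the averaged channel $W^a(y|x)=\sum_sP_S(s)W_S(y|x,s)$.

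\begin{corollary}
Under these assumptions, $C_{ID}(W_S,\pmax,\pavg)=\sup_{P\text{ admissible}}I(P,W^a)$.
\end{corollary}

\begin{proof}
The channel $W^a$ is memoryless, and Section~\ref{sec:proof} uses the Poisson law only to round the inputs. Replace that step as follows. Group the admissible words according to the integers $\lfloor n^2m_s(x_t)\rfloor$, for all $s$ and $t$, and replace each word by a fixed member of its group. There are $2^{O(n\log n)}$ groups. For every state sequence, each Poisson mean moves by at most $n^{-2}$, so output probabilities again change by at most $1/n$. The rest of the proof is unchanged.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{A Fano inequality for identification}

Let $V$ be a channel from a finite set $\A$, $|\A|\ge2$, to a countable set. Let $(Q_i,\D_i)_{i\in[N]}$, $N\ge2$, be a code for one use of $V$ whose output distributions $p_i$ satisfy \eqref{eq:code}. For a list $c=(a_1,\dots,a_m)$ of inputs, repetitions allowed, put
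\[
 V_c=\frac1m\sum_{r=1}^mV(\cdot|a_r).
\]
If the entries of $c$ are drawn from $Q_i$, then $\E V_c=p_i$.

\begin{lemma}\label{lem:pigeon}
Let $M$ be a positive integer with $N>|\A|^M$. There is a message $i$ such that every list $c$ whose length divides $M$ can be assigned a message $j(c)\ne i$ with
\[
 V_c(\D_{j(c)})\ge V_c(\D_i).
\]
\end{lemma}

\begin{proof}
For each of the $|\A|^M$ lists $c$ of length $M$, choose a message $j(c)$ that maximizes $V_c(\D_j)$ over $j$. Some message $i$ is never chosen. A list whose length divides $M$ can be repeated up to length $M$ without changing $V_c$.
\end{proof}

For a list $c$ drawn from $Q_i$, the set $\D_{j(c)}$ thus tests membership in $c$. It tends to accept the output of a random entry of $c$, since $\D_i$ does. It tends to reject the output of a fresh sample from $Q_i$, since $j(c)\ne i$. We use these tests for a binary search.

\begin{lemma}\label{lem:fano}
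If $\lambda_1=\lambda_2=\lambda\le\frac12$, then \eqref{eq:fano} holds.
\end{lemma}

\begin{proof}
Let $k=\lceil\log\log N-\log\log|\A|\rceil$. We may assume $k\ge1$. Then $N>|\A|^M$ for $M=2^{k-1}$, and we take $i$ and $j(\cdot)$ from Lemma~\ref{lem:pigeon}.

Draw a codebook $\mathbf X=(X_b)_{b\in\{0,1\}^k}$ with i.i.d.\ entries of law $Q_i$. Let $B=(B_1,\dots,B_k)$ be uniform on $\{0,1\}^k$ and independent of $\mathbf X$. Send $X_B$ through $V$ and call the output $Y$.

Fix $\ell\in[k]$. We guess $B_\ell$ from $Y$, $\mathbf X$ and $B^{\ell-1}=(B_1,\dots,B_{\ell-1})$. Given $B^{\ell-1}=u$, let $c$ list, in lexicographic order of the indices, the $2^{k-\ell}$ entries $X_b$ whose index begins with $u0$. Guess $0$ if $Y\in\D_{j(c)}$, and $1$ otherwise.
\begin{itemize}
\item Condition on $B^{\ell}=u0$. Given the codebook, $Y$ has law $V_c$. The guess is correct with probability
\[
 \E\,V_c(\D_{j(c)})\ge\E\,V_c(\D_i)=p_i(\D_i)\ge1-\lambda.
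\]
\item Condition on $B^{\ell}=u1$. Now $B$ is not among the indices used in $c$, so $Y$ is independent of $c$ and has law $p_i$. Since $j(c)\ne i$, the guess is wrong with probability
\[
 \E\,p_i(\D_{j(c)})\le\lambda.
\]
\end{itemize}
By Fano's inequality, $H(B_\ell|Y,\mathbf X,B^{\ell-1})\le h(\lambda)$. The input $X_B$ has law $Q_i$, and $(\mathbf X,B)\to X_B\to Y$ is a Markov chain. Hence
\[
 I(Q_i,V)\ge I(\mathbf X,B;Y)\ge I(B;Y|\mathbf X)
 =k-\sum_{\ell=1}^kH(B_\ell|Y,\mathbf X,B^{\ell-1})\ge k\bigl(1-h(\lambda)\bigr).\qedhere
\]
\end{proof}

\subsection{Converse}\label{sec:converse}

Given an RI code for the DTPC, let the sender round each letter $x_t$ down to the nearest multiple $\tilde x_t$ of $n^{-2}$. The rounded words are admissible and form a set $\A_n$ with $2\le|\A_n|\le(n^2\pmax+1)^n$ for large $n$. In particular, $\log\log|\A_n|=O(\log n)$.

An output for $x_t$ is obtained from an output for $\tilde x_t$ by adding an independent Poisson variable of mean $x_t-\tilde x_t\le n^{-2}$. The probability that any of these $n$ variables is nonzero is at most $1/n$. Rounding therefore increases each error probability by at most $1/n$.

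Let $X^n$ be any random word in $\A_n$, with output $Y^n$. The average $\bar P$ of the laws of its letters is admissible. By memorylessness and the concavity of $I(\cdot,W)$,
\[
 I(X^n;Y^n)\le\sum_{t=1}^nI(X_t;Y_t)\le nI(\bar P,W)\le nC.
\]
Now let $R$ be achievable and $\lambda\in(0,\frac12)$. Apply Lemma~\ref{lem:fano} to the rounded code, with $V$ the restriction of $W^n$ to $\A_n$. For large $n$ it gives
\[
 \bigl(1-h(\lambda+\tfrac1n)\bigr)\bigl(nR-O(\log n)\bigr)\le nC.
\]
Divide by $n$, let $n\to\infty$, and then let $\lambda\to0$. This yields $R\le C$.

\subsection{Achievability}

We use the tagging construction of \cite{ADfb}, with the tag functions chosen by Gilbert's greedy argument \cite{Gil}. Fix $0<R<C$ and $\lambda\in(0,\frac12)$. Put $\varepsilon=\lambda/2$, $T=\lceil4^{1/\varepsilon}\rceil$ and $L=\lceil2^{nR}\rceil$. Since $T$ is constant, Shannon's theorem provides, for large $n$, admissible words $u_{a,b}$ and disjoint sets $\mathcal G_{a,b}$, $(a,b)\in[L]\times[T]$, with $W^n(\mathcal G_{a,b}|u_{a,b})\ge1-\varepsilon$.

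Let $\mathcal F$ be a maximal family of maps $[L]\to[T]$ in which distinct members agree at fewer than $\varepsilon L$ points. By maximality, each of the $T^L$ maps agrees with some member at $\varepsilon L$ or more points. One member accounts for at most $2^LT^{(1-\varepsilon)L}$ maps, as one sees by choosing the set of agreement and then the remaining values. Thus
\[
 |\mathcal F|\ge(T^\varepsilon/2)^L\ge2^L\ge2^{2^{nR}}.
\]
For the message $f\in\mathcal F$, send $u_{a,f(a)}$ with $a$ uniform on $[L]$, and put $\D_f=\bigcup_a\mathcal G_{a,f(a)}$. Then $p_f(\D_f)\ge1-\varepsilon$. For $g\ne f$, the output can lie in $\D_g$ only if $g(a)=f(a)$ or the output misses $\mathcal G_{a,f(a)}$. Hence $p_f(\D_g)\le2\varepsilon=\lambda$. So $R$ is achievable, and Theorem~\ref{thm:main} is proved.\hfill$\square$

\section{Conclusions}\label{sec:concl}

The RI capacity of the DTPC under peak and average power constraints can be determined without first proving a strong converse for transmission. Inequality \eqref{eq:fano} reduces the converse to the usual bound $I(X^n;Y^n)\le nC$. The Poisson law is needed only to replace the admissible words by a finite set $\A_n$ with $\log\log|\A_n|=o(n)$.

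\section*{Appendix: Proof of Proposition \ref{prop:strong}}

We combine Lemma~\ref{lem:pigeon} with the second-moment soft covering estimate of \cite{Hay,Ooh}, truncating at a fixed function as in \cite{Wat}. That function is a maximum of product distributions, in the manner of Shtarkov \cite{Sht}. Building it from the input words themselves makes any knowledge of the optimal input unnecessary. Below, $\mathbf x$ and $\mathbf y$ denote words of length $n$.

Choose $\varepsilon>0$ with $C+3\varepsilon<R$, and let $M=\lceil2^{n(C+3\varepsilon)}\rceil$. Suppose that codes with $N\ge2^{2^{nR}}$ exist for arbitrarily large $n$. Round them as in Section~\ref{sec:converse}, and let $V$ be the restriction of $W^n$ to $\A_n$. For large $n$ we have $N>|\A_n|^M$. Take $i$ and $j(\cdot)$ from Lemma~\ref{lem:pigeon}, and let $c$ consist of $M$ independent samples from $Q_i$. Then
\begin{equation}
 1-\lambda_1-\lambda_2-\frac2n\le\E\bigl[V_c(\D_{j(c)})-p_i(\D_{j(c)})\bigr]
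 \le\E\sum_{\mathbf y}\bigl(V_c(\mathbf y)-p_i(\mathbf y)\bigr)^+. \label{eq:gap}
\end{equation}
We show that the right side tends to zero. Let $q_{\mathbf x}=\frac1n\sum_tW(\cdot|x_t)$, let $q_{\mathbf x}^n$ be its $n$-fold product, and set
\[
 r(\mathbf y)=2^{n(C+\varepsilon)}\max_{\mathbf x\in\A_n}q^n_{\mathbf x}(\mathbf y),\qquad
 U(\mathbf y|\mathbf x)=\min\{V(\mathbf y|\mathbf x),r(\mathbf y)\}.
\]

\emph{Step 1: Truncation removes little mass.} Send $\mathbf x\in\A_n$, and consider the independent variables $Z_t=\log\bigl(W(Y_t|x_t)/q_{\mathbf x}(Y_t)\bigr)$. The empirical distribution $P_{\mathbf x}$ of $\mathbf x$ is admissible, so $\sum_t\E Z_t=nI(P_{\mathbf x},W)\le nC$. By the definition of $q_{\mathbf x}$, we have $Z_t\le\log n$. The negative values of $Z_t$ contribute at most $\sum_y q_{\mathbf x}(y)\sup_{0<v<1}v\log^2v\le2$ to $\E Z_t^2$. Thus $\E Z_t^2\le\log^2n+2$, and Chebyshev's inequality gives
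\[
 \sum_{\mathbf y}\bigl(V(\mathbf y|\mathbf x)-U(\mathbf y|\mathbf x)\bigr)
 \le\Pr\Bigl\{\sum_tZ_t>n(C+\varepsilon)\Bigr\}\le\frac{\log^2n+2}{n\varepsilon^2}=:\tau_n.
\]

\emph{Step 2: The mass of $r$ is $o(M)$.} Round each letter of $\mathbf x\in\A_n$ up to the nearest multiple of $\varepsilon$. The resulting word $\mathbf x'$ need not be admissible. The Poisson formula gives $W(y|x_t)\le e^\varepsilon W(y|x_t')$, so $q^n_{\mathbf x}\le e^{n\varepsilon}q^n_{\mathbf x'}$. The distribution $q_{\mathbf x'}$ depends only on how often each of at most $\pmax/\varepsilon+2$ letters occurs. Bounding the maximum over these distributions by their sum, we get
\[
 \rho_n:=\frac1M\sum_{\mathbf y}r(\mathbf y)\le(e/4)^{n\varepsilon}(n+1)^{\pmax/\varepsilon+2}\longrightarrow0.
\]

\emph{Step 3: Averaging.} Define $U_c$ from $U$ as $V_c$ is defined from $V$. For each $\mathbf y$, $U_c(\mathbf y)$ is an average of $M$ i.i.d.\ terms with mean at most $p_i(\mathbf y)$ and second moment at most $r(\mathbf y)p_i(\mathbf y)$. Hence
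\[
 \E\bigl(U_c(\mathbf y)-p_i(\mathbf y)\bigr)^+\le\sqrt{\operatorname{Var}U_c(\mathbf y)}\le\sqrt{r(\mathbf y)p_i(\mathbf y)/M}.
\]
By the Cauchy--Schwarz inequality, these bounds sum to at most $\sqrt{\rho_n}$. By Step 1, $V_c-U_c$ has total mass at most $\tau_n$. The right side of \eqref{eq:gap} is therefore at most $\tau_n+\sqrt{\rho_n}\to0$, which contradicts $\lambda_1+\lambda_2<1$.\hfill$\square$

\end{document}
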